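\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scapro}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}

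\title{Minimax velocity estimation in stochastic transport equations\\ under noise and vanishing diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar field is forced by space-time white noise, transported by an unknown incompressible velocity and observed with measurement errors. We determine how well the velocity can be estimated as the diffusivity $\nu$ tends to zero. For velocities that are $\alpha$-H\"older in time and space, in dimension $d\in\{2,3\}$ and with $\alpha<2/d$, the minimax risk is $\nu^{\mathfrak r+o(1)}$, where $\mathfrak r=\alpha(d+2\alpha-3)_+/((1+\alpha)(d+1-\alpha))$. In the plane there are two sharp thresholds. Uniformly consistent estimation is possible if and only if $\alpha\ge1/2$, whereas all pairs of distinct velocities can be told apart if and only if $\alpha\ge 1/3$. The upper bound is attained by a weighted cross-correlation estimator. The lower bound combines anomalous dissipation with an information bound for multiscale Gaussian mixtures. For constant velocities we attain the parametric lower bound of Pasemann and Rei\ss{} for arbitrarily small diffusivity, a case they left open.
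\end{abstract}

\section{Introduction}

The velocity of a fluid often has to be inferred from images of a quantity that it carries, such as temperature or a concentration. A basic model for such a quantity is the stochastic partial differential equation (SPDE)
\begin{equation}\label{EqX}
dX_t=\big(\nu\Delta X_t-\theta(t)\cdot\nabla X_t\big)\,dt+dW_t,\qquad X_0=0,
\end{equation}
on the torus $\T^d=\R^d/\Z^d$, with diffusivity $\nu\in(0,1]$ and a divergence-free velocity $\theta=\theta(t,x)$. The images are modelled by
\begin{equation}\label{EqY}
dY_t=X_t\,dt+\eps\,dV_t,\qquad t\in[0,T],
\end{equation}
where $W,V$ are independent cylindrical Brownian motions on $L^2(\T^d)$. In fluids, transport typically dominates diffusion by many orders of magnitude. We therefore ask what can be learned about $\theta$ as $\nu\to0$, with $T$ and $\eps>0$ fixed.

Small diffusivity was introduced as a statistical asymptotics by \citet{GR}. From local measurements without noise, constant and space-dependent velocities are estimated by \citet{ATW} and \citet{ST}, respectively. For deterministic scalar equations see \citet{BGK} on Bayesian consistency and \citet{BGO} on stability. Our starting point is the work of \citet{PR}, who bound the Hellinger distance between the laws of noisily observed evolution equations. For a constant velocity they derive the lower bound $T^{-1/2}\eps^{d/4}\nu^{(d+2)/4}$, attain it for $\nu\gtrsim\eps$, and ask how it can be attained when transport dominates. For steady $\alpha$-regular velocities they obtain lower bounds that vanish polynomially in $\nu$ for every $\alpha>0$, and conjecture that these are the minimax rates. This suggests that small diffusivity always makes estimation possible, because ever finer patterns survive long enough to be tracked.

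Proposition \ref{PropConst} confirms this picture for constant velocities and answers the parametric question in the model \eqref{EqX}, \eqref{EqY}. Our main result, Theorem \ref{ThmMain}, shows that it changes for rough unsteady flows. Over a ball of velocities that are $\alpha$-H\"older in $(t,x)$, with $d\in\{2,3\}$ and $\alpha<2/d$, the minimax risk is
\begin{equation}\label{EqRate}
\nu^{\mathfrak r+o(1)},\qquad \mathfrak r=\frac{\alpha\,\kappa_+}{(1+\alpha)(d+1-\alpha)},\qquad \kappa:=d+2\alpha-3,
\end{equation}
and it tends to zero if and only if $\kappa\ge0$. In the plane this covers all $\alpha\in(0,1)$, and no estimator is uniformly consistent for $\alpha<1/2$. Theorem \ref{ThmTest} locates the threshold for testing two given planar velocities at $\alpha=1/3$. Thus at the Kolmogorov exponent $\alpha=1/3$ any two planar flows can be distinguished in the limit, but an unknown one cannot be recovered uniformly. In three dimensions the same exponent gives the rate $\nu^{1/22+o(1)}$. Table \ref{Tab} summarises the results.

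\begin{table}\centering
\begin{tabular}{|l|l|l|}\hline
velocity & all pairs distinguishable & minimax rate\\\hline
constant & yes & $\nu^{(d+2)/4}$\\
$d=2$, $0<\alpha<1/3$ & no & no consistency\\
$d=2$, $1/3\le\alpha<1/2$ & yes & no consistency\\
$d=2$, $\alpha=1/2$ & yes & to zero, slower than any power\\
$d=2$, $1/2<\alpha<1$ & yes & $\nu^{\alpha(2\alpha-1)/((1+\alpha)(3-\alpha))+o(1)}$\\
$d=3$, $0<\alpha<2/3$ & yes & $\nu^{2\alpha^2/((1+\alpha)(4-\alpha))+o(1)}$\\\hline
\end{tabular}
\caption{Testing and estimation as $\nu\to0$, for fixed observation time and noise level.}\label{Tab}
\end{table}

The exponent has a simple heuristic explanation. An $\alpha$-H\"older flow can destroy a pattern of size $\rho$ in time $\rho^{1-\alpha}$, however small $\nu$ is. The Fourier mode $k$ of $X$ then has variance $\abs k^{-(1-\alpha)}$ up to $\abs k\approx\nu^{-1/(1+\alpha)}$, where diffusion takes over. If the velocity is resolved at scale $h$, and hence known up to $h^\alpha$, this mode can be followed for a time $(\abs kh^\alpha)^{-1}$. The usable information is therefore about
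\[
\sum_{1\le \abs k\le\nu^{-1/(1+\alpha)}}\frac{\abs k^{-2(1-\alpha)}}{\abs k h^\alpha}\approx h^{-\alpha}\nu^{-\kappa_+/(1+\alpha)} .
\]
Equating it with the number $h^{-d-1}$ of unknowns gives \eqref{EqRate}.

Dissipation that persists as $\nu\to0$ is called anomalous. Rigorous examples include those of \citet{DEIJ}, \citet{AV} and \citet{HR}. The associated gain of regularity was proved for white-in-time velocities by \citet{GGM} and \citet{Rowan}. For a random model of swept eddies, \citet{DL} proves it up to the Obukhov--Corrsin exponent, and \citet{FM} prove Richardson dispersion. For us this phenomenon is a tool. We need it as a pointwise heat kernel bound that is stable under random changes of the diffusion matrix, and we prove this version in full. The main new step is to show that a rich family of such flows produces almost orthogonal covariance operators, even at the level of exponential moments. Hellinger bounds between two hypotheses cannot replace this step, see Remark \ref{RemMain}.

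Section \ref{SecModel} describes the observation law by pairs of particles and states the main theorems. The estimator is analysed in Section \ref{SecUpper}. Section \ref{SecFlow} provides the dissipating flows, from which Section \ref{SecLower} derives the lower bound. Section \ref{SecTwo} treats two hypotheses and constant velocities. Notation is listed in Appendix \ref{AppNot}, the proofs for the flow constructions are in Appendix \ref{AppProofs}, and Appendix \ref{AppAux} contains three elementary lemmas.

\section{Stochastic transport under noise}\label{SecModel}

Unless stated otherwise, $d\in\{2,3\}$, $\alpha\in(0,1)$, $R>0$, $T\ge1$ and $\eps\in(0,1]$ are fixed. The parameter set is
\[
\Theta(\alpha,R):=\big\{\theta\in C^\alpha([0,T]\times\T^d;\R^d)\,\big|\,\nabla\cdot\theta=0,\ \norm\theta_{C^\alpha}\le R\big\}.
\]
Let $P_{t,s}$ be the solution operator of $\partial_tf+\theta\cdot\nabla f=\nu\Delta f$. Its kernel $p(t,x;s,y)$ is the transition density of a \emph{particle}
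\[
d\xi_t=\theta(t,\xi_t)\,dt+\sqrt{2\nu}\,dB_t .
\]
By incompressibility, $p$ integrates to one in $x$ and in $y$. Hence $P_{t,s}$ contracts all Lebesgue norms. The drift also drops out of the energy identity, so the argument of \citet{Nash} gives
\begin{equation}\label{EqNash}
N_\theta(\sigma):=\sup\big\{p(t,x;s,y)\,\big|\,0\le s\le t-\sigma,\ t\le T,\ x,y\in\T^d\big\}\lesssim(\nu\sigma)^{-d/2}.
\end{equation}
As usual, \eqref{EqX} means $X_t=\int_0^tP_{t,r}\,dW_r$ in the cylindrical sense.

\begin{lemma}\label{LemCov}
The observations have law $\PP_\theta=\mathcal N_{cyl}(0,\eps^2\Id+C_\theta)$ on $L^2([0,T]\times\T^d)$, where $C_\theta=S_\theta S_\theta^*$, $S_\theta f(t)=\int_0^tP_{t,r}f(r)\,dr$ and $\norm{S_\theta}\le T$. For $s\le t$ the kernel of $C_\theta$ is
\[
\int_0^sq_r(t,x;s,y)\,dr,\qquad q_r(t,x;s,y):=\int p(t,x;r,z)\,p(s,y;r,z)\,dz .
\]
Here $q_r$ is the joint density of $(\xi_t,\tilde\xi_s)$ for two particles with independent Brownian motions, released at time $r$ from the same uniformly distributed point. It has uniform marginals and is bounded by $N_\theta(t-r)$. Moreover,
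\begin{equation}\label{EqHS}
\norm{C_\theta}_{HS}^2\lesssim\int_0^T\sigma^2N_\theta(\sigma)\,d\sigma\lesssim\nu^{-d/2}.
\end{equation}
\end{lemma}

\begin{proof}
The law follows from the stochastic Fubini theorem and It\^o's isometry, as in \citet[Lemma 3.2]{PR}. The statements on $q_r$ follow from those on $p$. They imply $\iint q_rq_{r'}\,dx\,dy\le N_\theta(\sigma)$ with $\sigma=t-(r\wedge r')$. Given $t$ and $\sigma$, the two remaining time variables range over a set of measure at most $\sigma^2$. This proves \eqref{EqHS}.
\end{proof}

Since $X$ starts at zero, we measure the error away from the ends of the time interval. With $\cD=[T/4,3T/4]\times\T^d$ and any $\mathsf p\in[1,\infty]$ put
\[
\mathcal R_\nu:=\inf_{\hat\theta}\sup_{\theta\in\Theta(\alpha,R)}\E_\theta\norm{\hat\theta-\theta}_{L^{\mathsf p}(\cD)},
\]
where the infimum runs over all estimators based on \eqref{EqY}. Recall $\kappa$ and $\mathfrak r$ from \eqref{EqRate}.

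\begin{theorem}\label{ThmMain}
Let $d\in\{2,3\}$ and $0<\alpha<2/d$.
\begin{enumerate}
\item[(a)] If $\kappa<0$, that is $d=2$ and $\alpha<1/2$, then $\liminf_{\nu\to0}\mathcal R_\nu>0$.
\item[(b)] If $\kappa\ge0$, then $\mathcal R_\nu\to0$ and $\mathcal R_\nu=\nu^{\mathfrak r+o(1)}$ as $\nu\to0$.
\end{enumerate}
\end{theorem}

This is the combination of Theorems \ref{ThmUpper} and \ref{ThmLower} below. The next result is proved in Section \ref{SecTwo}.

\begin{theorem}\label{ThmTest}
If $d+3\alpha\ge3$, then $\norm{\PP_\theta-\PP_{\theta'}}_{TV}\to1$ as $\nu\to0$ for all distinct $\theta,\theta'\in\Theta(\alpha,R)$. If $d=2$ and $\alpha<1/3$, there are distinct $\theta,\theta'\in\Theta(\alpha,R)$, not depending on $\nu$, for which this fails.
\end{theorem}

\begin{remark}\label{RemMain}\
\begin{enumerate}
\item[(a)] The negative statements hold for every $R>0$ and every $\eps\in(0,1]$, however small.
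\item[(b)] For $d=2$ and $\alpha>1/3$ the proof gives $\norm{\PP_\theta-\PP_{\theta'}}_{TV}\to1$ uniformly over pairs whose distance is bounded below. For $\alpha\in(1/3,1/2)$, Theorem \ref{ThmMain}(a) is therefore out of reach of any argument with two simple hypotheses.
\item[(c)] Our least favourable velocities depend on time. For the subclass of steady fields we only assert the upper bound. We also leave open the subpolynomial factor in the rate, and the range $\alpha\ge2/d$.
\end{enumerate}
\end{remark}

\section{Upper bounds by cross-correlation}\label{SecUpper}

We locate the peak of a local cross-correlation between images, as is customary in particle image velocimetry \citep{KA}. The width of this peak is unknown and depends on the flow. A power weight over the time lags deals with all widths at once. For a square-integrable kernel $K$ we write $Y[K]$ for the quadratic form $\iint K\,dY\,dY$, centred under pure noise, see Lemma \ref{LemGauss}.

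\begin{definition}\label{DefEst}
Let $\beta\in(0,1)$, $h^{-1}\in\N$, $\rho_0=\nu^{1/(1+\alpha)}\log^2(1/\nu)$ and $\delta=C_1h^\alpha$, with a sufficiently large constant $C_1\ge 1$. Cover $\cD$ by the cubes $U$ of a space-time grid of mesh $h$. With $\tau=t-s$ put
\[
K_{U,v}(t,x;s,y)=\frac{{\bf 1}_U(s,y)}{h^{d+1}}\,\frac{{\bf 1}(\rho_0/\delta\le\tau\le h)}{\tau(\delta\tau)^\beta}\,{\bf 1}\big(\abs{x-y-\tau v}\le\delta\tau\big).
\]
On $U$, let $\hat\theta$ be a maximiser of $v\mapsto Y[K_{U,v}]$ over a $\delta/4$-net of $\{\abs v\le R\}$ with $O(\delta^{-d})$ points.
\end{definition}

\begin{theorem}\label{ThmUpper}
Let $\alpha<2/d$. If $\kappa>0$, then for every $\eta>0$ a suitable choice of $\beta$ and $h$ yields
\[
\sup_{\theta\in\Theta(\alpha,R)}\E_\theta\norm{\hat\theta-\theta}_{L^\infty(\cD)}\lesssim\nu^{\mathfrak r-\eta}\qquad\text{as }\nu\to0.
\]
If $\kappa=0$, the same holds with the bound $(\log(1/\nu))^{-1/6}$.
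\end{theorem}

\begin{proof}
The bandwidth chosen in Step 3 tends to zero and satisfies $\rho_0=o(\delta h)$. Fix $U$ and let $\theta_U$ be the value of $\theta$ at its centre. For the particles of Lemma \ref{LemCov}, released at time $r$, put $\zeta=\abs{\xi_s-\tilde\xi_s}$ and
\[
\mu(E):=h^{-d-1}\int_0^T\!\!\int_0^s\PP\big((s,\tilde\xi_s)\in U,\ \zeta\in E\big)\,dr\,ds,\qquad m:=\int(\zeta\vee\rho_0)^{-\beta}\mu(d\zeta).
\]
The measure $\mu$ has mass at most $T$.

\emph{Step 1: size of the signal.} Let $\rho_0\le\rho\le1$ and $s-r\le c\rho^{1-\alpha}$ with $c$ small. By Lemma \ref{LemDisp}, $\zeta\le\rho$ outside an event of probability $O(e^{-c\rho^{1+\alpha}/\nu})=o(h^d)$. As $\tilde\xi_s$ is uniform, $\mu([0,\rho])\gtrsim\rho^{1-\alpha}$ follows. Thus
\begin{equation}\label{Eqm}
m=\beta\int_{\rho_0}^\infty\rho^{-\beta-1}\mu([0,\rho])\,d\rho\gtrsim\int_{\rho_0}^1\rho^{-\alpha-\beta}d\rho .
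\end{equation}

\emph{Step 2: location of the peak.} By Lemmas \ref{LemCov} and \ref{LemGauss},
\[
G(v):=\E_\theta Y[K_{U,v}]=\int_0^T\!\!\int_0^s\!\int_s^T\E K_{U,v}(t,\xi_t;s,\tilde\xi_s)\,dt\,dr\,ds .
\]
Consider the event that $\sqrt{2\nu}\abs{B_{s+\tau}-B_s}\le(\delta\tau\vee\rho_0)/8$ for all $\tau\ge0$. It is independent of $(\xi_s,\tilde\xi_s)$. Its complement has probability $O(e^{-c\delta\rho_0/\nu})$, which is smaller than any power of $\nu$, and contributes $o(1)$ to $G(v)$.

On this event the kernel vanishes unless $(s,\tilde\xi_s)\in U$ and $\zeta\le(2R+2)h$. In that case $\xi$ stays within distance $O(h)$ of $U$ during $[s,s+h]$. For $C_1$ large we conclude
\begin{equation}\label{EqBall}
\abs{\xi_{s+\tau}-\xi_s-\tau\theta_U}\le\delta\tau/4,\qquad\rho_0/\delta\le\tau\le h .
\end{equation}
Substitute $\rho=\delta\tau$, so that the weight becomes $\rho^{-\beta-1}d\rho$ on $[\rho_0,\delta h]$. If $\abs{v-\theta_U}\le\delta/4$, then by \eqref{EqBall} the last indicator in $K_{U,v}$ equals one whenever $\rho\ge2\zeta$. Hence
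\begin{equation}\label{EqRight}
G(v)\ge c_*m-C(\delta h)^{-\beta}
\end{equation}
for some $c_*>0$. If $\abs{v-\theta_U}=L\delta$ with $L\ge4$, the indicator vanishes unless $\zeta/(L+2)\le\rho\le\zeta/(L-2)$. This forces $\zeta\ge\rho_0$, and therefore
\begin{equation}\label{EqWrong}
G(v)\le\beta^{-1}\big((L+2)^\beta-(L-2)^\beta\big)m+o(1)\le CL^{\beta-1}m+o(1).
\end{equation}

\emph{Step 3: noise and choice of parameters.} The same substitution gives
\[
\Sigma^2:=\norm{K_{U,v}}_{HS}^2\lesssim h^{-(d+1-\alpha)}\int_{\rho_0}^1\rho^{d-2-2\beta}d\rho .
\]
Suppose that $m(\delta h)^\beta\to\infty$ and $m/\Sigma\gtrsim h^{-c}$ for some $c>0$, uniformly in $U$ and $\theta$. The number of pairs $(U,v)$ is polynomial in $1/h$. By Lemma \ref{LemGauss}, all deviations $\abs{Y[K_{U,v}]-G(v)}$ are then at most $c_*m/4$ with probability $1-O(h)$. Since $\beta<1$, \eqref{EqRight} and \eqref{EqWrong} imply $\abs{\hat\theta-\theta_U}\lesssim\delta$ on every $U$. The estimator is bounded, so its risk is $O(h^\alpha)$.

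For $\kappa>0$ take $\beta\in(1-\alpha,1)$ close to one and $h^{d+1-\alpha}\sim\rho_0^{\kappa-3(1-\beta)}$. Then $m\gtrsim\rho_0^{1-\alpha-\beta}$ by \eqref{Eqm}, and $\Sigma^2\lesssim h^{-(d+1-\alpha)}\rho_0^{d-3}$. Thus $m^2/\Sigma^2\gtrsim\rho_0^{-(1-\beta)}$. Furthermore, $m(\delta h)^\beta\gtrsim\rho_0^{1-\alpha}(\delta h/\rho_0)^\beta$. The right-hand side is of the order of a power of $\rho_0$ whose exponent converges, as $\beta\uparrow1$, to
\[
-\alpha+\frac{(1+\alpha)\kappa}{d+1-\alpha}=\frac{3\alpha^2-2\alpha+d-3}{d+1-\alpha}.
\]
This is negative for $d\in\{2,3\}$ and $\alpha<2/d$. Hence both conditions hold, as does $\rho_0=o(\delta h)$, and $h^\alpha\lesssim\nu^{\mathfrak r-\eta}$ for $\beta$ close enough to one.

For $\kappa=0$ we have $d=2$ and $\alpha=1/2$. Take $\beta=1/2$ and $h\sim(\log(1/\nu))^{-1/3}$. Then $m\gtrsim h^{-3}$, $\Sigma\lesssim h^{-11/4}$ and $(\delta h)^\beta\sim h^{3/4}$, so both conditions hold again.
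\end{proof}

\section{Flows with anomalous dissipation}\label{SecFlow}

By Lemma \ref{LemDisp}, an $\alpha$-H\"older flow spreads a point mass over a distance of order at most $\sigma^{1/(1-\alpha)}$ in time $\sigma$, up to the effect of diffusion. We need flows that nearly achieve this from every point and at every time.

\begin{theorem}\label{ThmFlow}
Let $\eta,R_0>0$. There are random divergence-free fields $u^M$, $M\in\N\cup\{\infty\}$, on $\R\times\T^d$ which vanish for $t\le0$, are smooth for $M<\infty$, satisfy $\norm{u^M}_{C^\alpha}\le R_0$, and have the following property.

Let $2^M\ge1/\nu$. Let $A(t,x)$ be a smooth symmetric matrix field with eigenvalues in $[1/4,4]$, such that $A(t,\cdot)$ is a function of $u^M$ up to time $t$ and of additional independent random variables. Define $N$ as in \eqref{EqNash} for the equation
\begin{equation}\label{EqA}
\partial_tf+u^M\cdot\nabla f=\nu\nabla\cdot(A\nabla f).
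\end{equation}
Then, with a constant not depending on $\nu$, $M$ or $A$,
\[
\E\Big[\sup_{0<\sigma\le T}\sigma^{d/(1-\alpha)+\eta}N(\sigma)\Big]\le C .
\]
\end{theorem}

\begin{remark}
The flow is built from shears with random phases, as in \citet{Pier}. Small scales are carried along by large ones, as in \citet{AV} and in the model of \citet{DL} and \citet{FM}. The proof uses a negative Sobolev norm and a closed evolution of the mean energy spectrum. Both devices are known from Kraichnan's white-in-time model \citep{GGM,Rowan}. They apply here because a bi-Lipschitz change of coordinates turns our flow into a sequence of independent instantaneous shears.
\end{remark}

\begin{proof}
See Section \ref{SecProofFlow}.
\end{proof}

\section{Information bounds for mixtures}\label{SecLower}

\begin{theorem}\label{ThmLower}
Let $\alpha<2/d$. For every sufficiently small $\eta>0$ we have, as $\nu\to0$,
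\[
\inf_{\hat\theta}\sup_{\theta\in\Theta(\alpha,R)}\E_\theta\norm{\hat\theta-\theta}_{L^1(\cD)}\gtrsim\nu^{\frac{\alpha(\kappa+24\eta)_+}{(1+\alpha)(d+1-\alpha-\eta)}} .
\]
\end{theorem}

Throughout this section $\eta$ is fixed with $\bar\alpha:=\alpha+\eta<2/d$ and $37\eta\le2-2\alpha$. For a constant $N_0$, to be chosen later, let $\cG$ be the set of smooth $\theta\in\Theta(\alpha,R)$ with
\[
N_\theta(\sigma)\le N_0\,\sigma^{-d/(1-\alpha)-\eta},\qquad0<\sigma\le T.
\]
Let $\PP_\circ=\mathcal N_{cyl}(0,\eps^2\Id)$ be the law of pure noise. Put $\tilde\PP_\theta=\PP_\theta$ for $\theta\in\cG$ and $\tilde\PP_\theta=\PP_\circ$ otherwise.

\subsection{From information to trajectories}

We begin with a version of the second moment method for mixtures \citep{IS} that works at every noise level.

\begin{lemma}\label{LemMix}
For independent, identically distributed random velocities $\theta,\theta'\in\Theta(\alpha,R)$ we have
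\[
\KL\big(\E\tilde\PP_\theta\,\big|\,\PP_\circ\big)\le C+\log\E\exp\big(\eps^{-4}\scapro{C_\theta}{C_{\theta'}}_{HS}{\bf 1}(\theta,\theta'\in\cG)\big).
\]
\end{lemma}

\begin{proof}
For $\theta\in\cG$ let $S^\flat_\theta$ be $S_\theta$ with the integral restricted to $t-r\le\eps/2$. For $\theta\notin\cG$ let $S_\theta^\flat=0$. Put $H_\theta=\eps^{-2}S^\flat_\theta(S_\theta^\flat)^*$ and $\PP_\theta^\flat=\mathcal N_{cyl}(0,\eps^2(\Id+H_\theta))$. On $\cG$ we have $\norm{S_\theta-S_\theta^\flat}_{HS}^2\le T^2N_\theta(\eps/2)\lesssim1$. By Lemma \ref{LemGauss} and convexity, the mixtures $P=\E\tilde\PP_\theta$ and $P^\flat=\E\PP^\flat_\theta$ satisfy $\KL(P|P^\flat)\lesssim1$. The variational formula for relative entropy gives
\[
\KL(P|\PP_\circ)=\KL(P|P^\flat)+\int\log\frac{dP^\flat}{d\PP_\circ}\,dP\le2\KL(P|P^\flat)+\log\int\Big(\frac{dP^\flat}{d\PP_\circ}\Big)^2d\PP_\circ .
\]
The operators $H_\theta$ are positive, Hilbert--Schmidt and of norm at most $1/4$. Gaussian integration, first in finite dimensions, shows that the last integral is at most
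\[
\E\det(\Id-H_\theta H_{\theta'})^{-1/2}\le\E\exp\scapro{H_\theta}{H_{\theta'}}_{HS}.
\]
Finally, the kernel of $\eps^2H_\theta$ lies between zero and the kernel of $C_\theta$.
\end{proof}

The scalar product is large only if the two flows move many points to nearly the same place. For smooth $\theta,\theta'$ with flow maps $\Phi_{t,s},\Phi'_{t,s}$ define
\[
\cV(\tau,\rho):=\mathrm{Leb}\big\{(s,y)\in[0,T-\tau]\times\T^d\,\big|\,\abs{\Phi_{s+\tau,s}(y)-\Phi'_{s+\tau,s}(y)}\le\rho\big\}\le T .
\]

\begin{lemma}\label{LemOverlap}
Put $\varrho(\sigma)=\sigma^{1/(1-\alpha)}\vee\sqrt{\nu\sigma}$. For $\theta,\theta'\in\cG$ we have
\[
\scapro{C_\theta}{C_{\theta'}}_{HS}\le C+C\int_0^1\!\!\int_\tau^1\sigma^{1-\eta}\varrho(\sigma)^{-d}\,\cV\big(\tau,C\tau^{-\eta}\varrho(\sigma)\big)\,d\sigma\,d\tau .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{LemCov}, the left-hand side is twice the integral of $\iint q_rq'_{r'}\,dx\,dy$ over $r,r'\le s\le t$, where $q'$ belongs to $\theta'$. Put $\tau=t-s$ and $\sigma=t-(r\wedge r')$. By \eqref{EqNash} and the definition of $\cG$, the density with the earlier release time is bounded by $C\sigma^{-\eta}\varrho(\sigma)^{-d}$. In particular, the range $\sigma\ge1$ contributes $O(1)$.

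Let $\sigma\le1$ and $\rho=C\tau^{-\eta}\varrho(\sigma)$. Outside an event of probability $O(e^{-c\tau^{-2\eta}})$, the Brownian parts of both particles oscillate by at most $\tau^{-\eta}\sqrt{\nu\sigma}$. Lemma \ref{LemDisp}, applied on $[r,s]$ and then on $[s,t]$, gives $\abs{\xi_t-\Phi_{t,s}(\tilde\xi_s)}\le\rho/2$. Up to this exceptional mass, $q_r$ is thus carried by $\{\abs{x-\Phi_{t,s}(y)}\le\rho/2\}$, and similarly for $q'_{r'}$. Both densities are bounded by a power of $1/\tau$, so the exceptional sets contribute $O(1)$.

On the remaining set $\abs{\Phi_{t,s}(y)-\Phi'_{t,s}(y)}\le\rho$. There we bound the earlier density by its supremum and integrate the other one over $x$. Integration over $(s,y)$ gives $\cV(\tau,\rho)$, and integration over the later release time gives a factor of at most $\sigma$.
\end{proof}

\subsection{A multiscale prior}

Let $u=u^M$ be given by Theorem \ref{ThmFlow}, with $R_0=(R\wedge1)/2$ and a finite $M$ such that $2^M\ge1/\nu$. We displace the trajectories of $u$ by small random amounts on all scales between $\ell_*:=\nu^{13/(1-\alpha)}$ and a small dyadic number $h\ge\ell_*$. No constant below depends on $h$ or $\ell_*$.

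A \emph{type} is a pair $(\ell,\delta)$ of dyadic numbers with $\ell_*\le\ell\le h$ and $\ell\le\delta\le\ell^{1-\alpha}$. For $j\in\Z$ and $x\in\ell\Z^d/\Z^d$ let $z(\cdot)$ be the trajectory of $u$ with $z(j\delta)=x$, and write $t'=t/\delta-j$. The associated \emph{tube} and its \emph{core} are
\[
\{(t,y)\,|\,0<t'<4,\ \abs{y-z(t)}<(L+3)\ell\},\qquad\{(t,y)\,|\,1\le t'\le3,\ \abs{y-z(t)}\le L\ell\}.
\]
Since $\delta\le\ell^{1-\alpha}$, Lemma \ref{LemDisp} provides a constant $L$ and then a dyadic integer $L'$ with two properties. First, every piece of a trajectory of $u$ of duration at most $\delta$ lies in a single core of the given type. Second, tubes of the same type and the same \emph{colour} $(j\bmod4,\ x/\ell\bmod L')$ are disjoint. The number of colours is a constant.

Take $\chi_1\in C_c^\infty(\{\abs y<L+3\})$ with $\chi_1=1$ for $\abs y\le L+2$. For $v\in\R^d$ let $\Xi(v,\cdot)$ be the time-one map of the divergence-free field with components $(d-1)^{-1}\sum_k\partial_k(\chi_1(y)(v_iy_k-y_iv_k))$. Then $\Xi(v,y)=y+v$ for $\abs v\le1$ and $\abs y\le L+1$. Fix also $\chi_0\in C_c^\infty((0,4);[0,1])$ with $\chi_0=1$ on $[1,3]$.

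\begin{definition}\label{DefPrior}
Let $a>0$ be a small constant. For each type and colour, the \emph{layer} $J_t$ is the identity outside the corresponding tubes. Inside each tube it is given by
\[
J_t(y)=z(t)+\ell\,\Xi\Big(\frac{b(t)}\ell,\frac{y-z(t)}\ell\Big),\qquad b(t)=D\chi_0(t')(\omega_0+t'\omega_1),\qquad D=a\ell^{\bar\alpha}\delta .
\]
The vectors $\omega_0,\omega_1$ of all tubes are independent and uniform on the unit ball. Enumerate the layers as $J^1,\dots,J^I$ in order of non-increasing $\ell$.

The additional \emph{signal layer} $J^0$ uses one colour of type $(h,h)$, with $D=ah^{1+\alpha}$, $\omega_0=0$ and $\omega_1=\pm{\bf e}_1$. Its signs are independent and fair. The signs, the vectors of the other layers and $u$ are mutually independent.

Put $\Gamma_t=J^0_t\circ J^1_t\circ\dots\circ J^I_t$. The prior is the law of the smooth divergence-free field
\[
\theta=(\partial_t\Gamma_t+\nabla\Gamma_t\,u)\circ\Gamma_t^{-1},
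\]
whose trajectories are $\Gamma_t(y(t))$ for the trajectories $y(\cdot)$ of $u$.
\end{definition}

\begin{lemma}\label{LemPrior}
If the constant $a$ is small and the constant $N_0$ is large, the following holds for all small $h$.
\begin{enumerate}
\item[(a)] Each layer moves points by $O(D)$. Any composition of distinct layers has bi-Lipschitz constant at most $2$. If $J^i$ has width $\ell$, then $J_t^{i+1}\circ\dots\circ J_t^I$ moves points by at most $\ell$.
\item[(b)] $\theta\in\Theta(\alpha,R)$, and on each core of the signal layer $\abs{\theta-u-ah^\alpha\omega_1}\le ah^\alpha/2$.
\item[(c)] $\PP(\theta\notin\cG)\le1/10$.
\end{enumerate}
Parts (a) and (b) hold for all values of the random vectors.
\end{lemma}

\begin{proof}
See Section \ref{SecProofPrior}.
\end{proof}

The central estimate says that a flow drawn from the prior is very unlikely to follow any given flow.

\begin{proposition}\label{PropAnti}
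For all $c_0,C_0>0$ there is $c_1>0$ with the following property. Let $\cK\ge1$ and $h\le c_1\cK^{-1/(d+1-\bar\alpha)}$. Fix $u$, the signs and a smooth field $\theta'$. If $\tau\le1$ and $\rho,w>0$ satisfy
\begin{equation}\label{EqHyp}
\rho\ge\tau^{1/(1-\alpha)}\ge\ell_*,\qquad w\rho\le\cK\tau,\qquad w\rho^{d-\eta}\le C_0\tau,
\end{equation}
then $\log\E\exp(w\cV(\tau,\rho))\le c_0h^{-d-1}$, where the expectation is over $J^1,\dots,J^I$.
\end{proposition}

\begin{proof}
Write $t=s+\tau$, and let $y(\cdot)$ be the trajectory of $u$ through $(s,y)$. All maps preserve volume, so $\cV(\tau,\rho)$ is the volume of the set of $(s,y)$ with
\begin{equation}\label{EqEvent}
\abs{\Gamma_t(y(t))-\Phi'_{t,s}(\Gamma_s(y))}\le\rho .
\end{equation}
By Lemma \ref{LemPrior}(a), if $(t,y(t))$ lies in a core of some layer, then
\begin{equation}\label{EqShift}
\Gamma_t(y(t))=\Gamma_t^-\big(\Gamma_t^+(y(t))+b(t)\big).
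\end{equation}
Here $\Gamma^-$ and $\Gamma^+$ are the compositions of the layers to its left and right, and $b$ belongs to the tube with that core.

Split the range of $s$ into the eight sets $\mathcal S=2\tau\Z+[k\tau/4,(k+1)\tau/4)$, $0\le k\le 7$. By H\"older's inequality it suffices to treat one of them, with $8w$ in place of $w$. We absorb this factor into the constants. The sets $\mathcal S$ and $\mathcal S+\tau$ have distance $3\tau/4$.

\emph{Step 1: tubes shorter than $\tau$.} Choose a dyadic $\delta\in(\tau/16,\tau/8]$. For a large dyadic constant $\Lambda$ put
\[
\ell_i=\Lambda^{1-i}(h\wedge\delta),\qquad D_i=a\ell_i^{\bar\alpha}\delta,\qquad i\ge1 .
\]
Let $n\ge0$ be the number of $i\ge1$ with $D_{i+1}\ge\rho$. Then $D_{n+1}\le\Lambda\rho$. For $i\le n$ we have $\ell_i^\alpha\ge\rho/\tau$, and hence $\ell_i\ge\tau^{1/(1-\alpha)}$. So $(\ell_i,\delta)$ is a type. For $i\le n+1$ set $w_i=w(D_{n+1}/D_i)^{d-\eta}$. The last condition in \eqref{EqHyp} and $\ell_i\le\tau\wedge h$ give
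\begin{equation}\label{EqSmall}
w_i\ell_i^d\tau\lesssim\tau^2\ell_i^dD_i^{-d}\lesssim\tau^{2-d}\ell_i^{d-d\bar\alpha}\le h^{2-d\bar\alpha}.
\end{equation}
The right-hand side is small when $c_1$ is small, because $\bar\alpha<2/d$.

Call a tube of type $(\ell_i,\delta)$ a \emph{late tube of level $i$} if its time interval meets $\mathcal S+\tau$. Its duration is at most $\tau/2$, so it does not affect $\Gamma_s$ for $s\in\mathcal S$. Let $E_i(\rho)$ be the set of $(s,y)$, $s\in\mathcal S\cap[0,T-\tau]$, satisfying \eqref{EqEvent} after the vectors of all late tubes of levels $i,\dots,n$ have been replaced by zero. Let $\cV_i(\rho)$ be its volume. We have to bound $\E e^{w_{n+1}\cV_{n+1}(\rho)}$.

Put $\rho_i=C_2D_i$. Switching off level $i$ changes $\Gamma_t$ by $O(D_i)$. So we can fix $C_2\ge1$ such that $E_{i+1}(\rho_{i+1})\subseteq E_i(\rho_i)$ for all large $\Lambda$. Condition on all variables except those of the late tubes of level $i$. This determines $E_i(\rho_i)$. Partition this set according to a core of level $i$ containing $(t,y(t))$. Each part has volume $O(\ell_i^d\tau)$.

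Now fix a colour and condition also on the other colours. By \eqref{EqShift}, whether a point of a given part belongs to $E_{i+1}(\rho_{i+1})$ depends only on the vectors of its own tube. Given $\omega_1$, membership confines $\omega_0$ to a set of diameter $O(\rho_{i+1}/D_i)$. Its probability is therefore at most $C\Lambda^{-\bar\alpha d}$. We fix $\Lambda$ so large that this is at most $\frac12\Lambda^{-\bar\alpha(d-\eta)}=w_i/(2w_{i+1})$. By \eqref{EqSmall}, Lemma \ref{LemExp} applies and yields
\[
\E e^{w_{i+1}\cV_{i+1}(\rho_{i+1})}\le\E e^{w_i\cV_i(\rho_i)},\qquad1\le i\le n .
\]
Put $\rho'=\rho_1$ if $n\ge1$, in which case $\rho\le\rho_{n+1}$, and $\rho'=\rho$ if $n=0$. In both cases
\begin{equation}\label{EqChain}
\E e^{w\cV_{n+1}(\rho)}\le\E e^{w_1\cV_1(\rho')},\qquad w_1\rho'\lesssim w\rho\lesssim\cK\tau .
\end{equation}

\emph{Step 2: tubes longer than $\tau$.} If $Tw_1\le c_0h^{-d-1}$, we are done. By \eqref{EqSmall} this is the case if $h\le\delta$. We may thus assume $\ell_1=\delta$ and $w_1\gtrsim h^{-d-1}$. From here on constants may depend on $c_0$.

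Let $\ell\le h$ be the largest dyadic number with $w_1\ell^{d+1}\le c$, for a small constant $c$. Then $\ell\sim w_1^{-1/(d+1)}$. Since $w_1\tau^{d+1}\lesssim h^{2-d\bar\alpha}$ by \eqref{EqSmall}, we have $\ell\ge\tau$ for small $c_1$. So $(\ell,\ell)$ is a type, and it was not used in Step 1.

Assign to each $(s,y)$ a core of this type that contains both $(s,y)$ and $(t,y(t))$. Each core receives a set of volume $O(\ell^{d+1})$. Condition on all layers but one of this type. Formula \eqref{EqShift} holds at both times, and
\[
b(t)=b(s)+a\ell^{\bar\alpha}\tau\omega_1 .
\]
The pair $(b(s)/D,\omega_1)$ has a bounded density with bounded support. For fixed $b(s)$, condition \eqref{EqEvent} with radius $\rho'$ confines $\omega_1$ to a set of diameter $O(\rho'/(\ell^{\bar\alpha}\tau))$. Lemma \ref{LemExp} and \eqref{EqChain} now give
\[
\log\E e^{w_1\cV_1(\rho')}\lesssim w_1\Big(\frac{\rho'}{\ell^{\bar\alpha}\tau}\Big)^d\lesssim\cK^dw_1^{1-d+d\bar\alpha/(d+1)}\lesssim\big(\cK h^{d+1-\bar\alpha}\big)^dh^{-d-1}.
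\]
The last step uses that the exponent of $w_1$ is negative. The claim follows for $c_1$ small.
\end{proof}

\subsection{The minimax lower bound}

\begin{proof}[Proof of Theorem \ref{ThmLower}]
Fix $u$ and the signs, and draw $\theta,\theta'$ independently from the conditional prior. Let $\pi$ be the probability measure on $\{0<\tau<\sigma<1\}$ with density proportional to $(\tau\sigma)^{\eta-1}$. With $\varrho=\varrho(\sigma)$ put
\[
w=C\tau^{1-3\eta}\sigma^2\varrho^{-d},\qquad\rho=C\tau^{-\eta}\varrho,
\]
where $C\ge1$ is large. Lemmas \ref{LemMix} and \ref{LemOverlap} and Jensen's inequality give
\begin{equation}\label{EqJensen}
\KL\big(\E\tilde\PP_\theta\,\big|\,\PP_\circ\big)\le C+\log\int\E e^{w\cV(\tau,\rho)}\,d\pi .
\end{equation}
Where $w\le1$ the integrand is at most $e^T$.

Where $w>1$ we check \eqref{EqHyp}. Note that $\varrho\le1$, $\sigma\le\varrho^{1-\alpha}$ and $\sigma\le\varrho^2/\nu$. Hence $1\lesssim\tau^{1/2}\varrho^{-3}$ and $1\lesssim\varrho\nu^{-2}$, that is $\tau\gtrsim\varrho^6\gtrsim\nu^{12}$. This gives the first condition for small $\nu$. It also gives
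\begin{align*}
w\rho^{d-\eta}/\tau&\lesssim\tau^{-6\eta}\sigma^2\varrho^{-\eta}\lesssim\varrho^{2-2\alpha-37\eta}\le1,\\
w\rho/\tau&\lesssim\tau^{-4\eta}\sigma^2\varrho^{1-d}\lesssim\varrho^{-24\eta}\big(\varrho^{-\kappa}\wedge\nu^{-2}\varrho^{5-d}\big)\le\nu^{-(\kappa+24\eta)_+/(1+\alpha)}.
\end{align*}
For the last inequality use the first term of the minimum if $\varrho\ge\nu^{1/(1+\alpha)}$ and the second otherwise. So Proposition \ref{PropAnti} applies with $\cK=C\nu^{-(\kappa+24\eta)_+/(1+\alpha)}$ and the largest dyadic $h\le c_1\cK^{-1/(d+1-\bar\alpha)}$. It bounds \eqref{EqJensen} by $C+c_0h^{-d-1}$.

The signal layer has $n\sim h^{-d-1}$ disjoint cores inside $\cD$. By choosing first $c_0$ and then $c_1$ small, we make the last bound at most $n/50$. Let $\tilde Y$ have law $\tilde\PP_\theta$. Mutual information is bounded by the mean divergence from any fixed law. So, given $u$, the mutual information between the signs and $\tilde Y$ is at most $n/50$. As the signs are independent, the informations $I_1,\dots,I_n$ of the individual signs sum to at most $n/50$. By Pinsker's inequality any guess of the $i$-th sign from $(u,\tilde Y)$ errs with probability at least $1/2-\sqrt{I_i/2}$. On average over $i$ this is at least $2/5$. By Lemma \ref{LemPrior}(c), the average error probability based on $(u,Y)$ is at least $3/10$.

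Given an estimator $\hat\theta$, guess each sign by that of $\int(\hat\theta-u)\cdot{\bf e}_1$ over its core. By Lemma \ref{LemPrior}(b), an error implies $\int\abs{\hat\theta-\theta}\gtrsim h^{\alpha+d+1}$ over that core. The Bayes risk is therefore of order at least $h^\alpha\sim\cK^{-\alpha/(d+1-\bar\alpha)}$.
\end{proof}

\section{Two hypotheses and constant velocities}\label{SecTwo}

\subsection{Two hypotheses}

A test between two given velocities may follow the trajectories of one of them. It does not have to find these trajectories first, which explains the lower threshold.

\begin{proof}[Proof of Theorem \ref{ThmTest}]
Let $d+3\alpha\ge3$. Choose an open space-time box on which $\abs{\theta-\theta'}\ge c>0$. For small $\rho$, Lemma \ref{LemDisp} yields $n\sim\rho^{-d-1+\alpha}$ pieces $z_i$ of trajectories of $\theta$ in this box, on intervals $[t_i,t_i+\rho^{1-\alpha}]$, whose spatial $\rho$-neighbourhoods are disjoint. Fix a non-zero $\varphi\in C_c^\infty((0,1)\times\{\abs x<1\})$. Let $\varphi_i$ be the $L^2$-normalisation of $\varphi((t-t_i)/\rho^{1-\alpha},(x-z_i(t))/\rho)$, and put
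\[
g_i=\rho\,(\theta-\theta')(t_i,z_i(t_i))\cdot\nabla\varphi_i,\qquad f_i=-\rho(\partial_t+\theta'\cdot\nabla)\varphi_i .
\]
These functions do not depend on $\nu$. As $\rho\to0$ we have $\norm{g_i}\sim1$ and $\norm{f_i-g_i}\to0$, uniformly in $i$.

Let $\nu\le\rho^2$ and $\mathcal L_\theta=\partial_t+\theta\cdot\nabla-\nu\Delta$. On the support of $g_i$ we have $\abs{\theta-\dot z_i}\lesssim\rho^\alpha$, so $\norm{\mathcal L_\theta g_i}\lesssim\rho^{\alpha-1}$. From $S_\theta\mathcal L_\theta g_i=g_i$ and $S_{\theta'}^*\mathcal L_{\theta'}^*\varphi_i=\varphi_i$ we get
\[
\norm{S_\theta^*f_i}\ge\frac{\scapro{f_i}{g_i}}{\norm{\mathcal L_\theta g_i}}\gtrsim\rho^{1-\alpha},\qquad\norm{S_{\theta'}^*f_i}=\rho\norm{\varphi_i+\nu S_{\theta'}^*\Delta\varphi_i}\lesssim\rho .
\]
For small $\rho$ the operator $K_\rho=n^{-1/2}\sum_if_i\otimes f_i$ therefore satisfies
\begin{equation}\label{EqTest}
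\scapro{C_\theta-C_{\theta'}}{K_\rho}_{HS}\gtrsim n^{1/2}\rho^{2-2\alpha}\sim\rho^{(3-3\alpha-d)/2}\ge1,\qquad\nu\le\rho^2.
\end{equation}
The $f_i$ are orthogonal, so $K_\rho$ has bounded Hilbert--Schmidt norm and operator norm tending to zero. Hence $K_\rho\to0$ weakly in the Hilbert--Schmidt class. If $C_\theta-C_{\theta'}$ were bounded in that class along a sequence $\nu\to0$, a weak limit point would satisfy \eqref{EqTest} for all small $\rho$, which is impossible. Thus $\norm{C_\theta-C_{\theta'}}_{HS}\to\infty$. By Lemma \ref{LemGauss}, the two means of $Y[C_\theta-C_{\theta'}]$ differ by the square of this norm, while the standard deviations are of the order of the norm. This gives a consistent test.

Now let $d=2$ and $\alpha<1/3$. Apply Theorem \ref{ThmFlow} with $M=\infty$, $A=\Id$, $R_0=(R\wedge1)/4$ and $2/(1-\alpha)+\eta<3$. By \eqref{EqHS}, $\E\norm{C_u}_{HS}^2$ is bounded in $\nu$. Fatou's lemma yields a realisation $\theta$ of $u$ and a sequence $\nu\to0$ along which $\norm{C_\theta}_{HS}$ is bounded. For $0<\abs v\le R_0$ the field $\theta'(t,x)=v+\theta(t,x-tv)$ lies in $\Theta(\alpha,R)$ and differs from $\theta$. The change of variables $x\mapsto x-tv$ shows that $C_{\theta'}$ is unitarily equivalent to $C_\theta$. So $\KL(\PP_\theta|\PP_{\theta'})$ is bounded along the sequence, and the total variation distance stays away from one.
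\end{proof}

\subsection{Constant velocities}

Let now $\theta\in\R^d$ be constant with $\abs\theta\le R$. Here $d\ge1$ is arbitrary, and $T\ge1$ and $\eps,\nu\in(0,1]$ may all vary. With $k_0=(\nu\eps)^{-1/2}$ let $\hat\theta$ maximise $Y[K_v]$ over $\abs v\le R$, where
\[
K_v(t,x;s,y)=\eps^{-3}{\bf 1}(0<t-s<\eps/2)\sum_{k\in\Z^d,\ k_0\le\abs k\le2k_0}\cos\big(2\pi k\cdot(x-y-(t-s)v)\big).
\]

\begin{proposition}\label{PropConst}
If $v^{par}:=T^{-1/2}\eps^{d/4}\nu^{(d+2)/4}\to0$, then $\abs{\hat\theta-\theta}=O_{\PP_\theta}(v^{par})$ uniformly in $\abs\theta\le R$.
\end{proposition}

For $d\le7$ this matches the lower bound of \citet[Proposition 5.4]{PR}, without any relation between $\nu$ and $\eps$.

\begin{proof}
Constants depend only on $d$ and $R$. Put $n=Tk_0^d/\eps$, so that $n\to\infty$, and $\abs v_*=k_0\eps\abs v$. With $\lambda_k=4\pi^2\nu\abs k^2\sim\eps^{-1}$ we have
\[
\E_\theta Y[K_v]=\eps^{-3}\sum_k\int_0^{\eps/2}\cos\big(2\pi\tau k\cdot(v-\theta)\big)\int_0^{T-\tau}e^{-\lambda_k\tau}\frac{1-e^{-2\lambda_ks}}{2\lambda_k}\,ds\,d\tau .
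\]
The inner integral is of order $T\eps$. By the symmetries of the lattice, a fraction of at least $1/(2d)$ of the modes satisfies $\abs{k\cdot(v-\theta)}\ge k_0\abs{v-\theta}/d$. Hence
\[
\E_\theta\big(Y[K_\theta]-Y[K_v]\big)\gtrsim n\big(1\wedge\abs{v-\theta}_*^2\big).
\]
On the modes used, the covariance operator of the observations has norm at most $2\eps^2$. Also, $\eps^2\norm{K_v-K_{v'}}_{HS}\lesssim\sqrt n(1\wedge\abs{v-v'}_*)$. By Lemma \ref{LemGauss}, the centred version $Z(v)$ of $Y[K_v]-Y[K_\theta]$ has sub-exponential increments on this scale. Chaining \citep[Theorem 2.2.4]{VW} gives
\[
\E_\theta\sup_{\abs v\le R}\abs{Z(v)}\lesssim\sqrt n\log(2+k_0)=o(n),\qquad\E_\theta\sup_{\abs{v-\theta}_*\le x}\abs{Z(v)}\lesssim\sqrt n\,x .
\]
The first bound shows that $\abs{\hat\theta-\theta}_*\le1$ with probability tending to one. The second bounds the probability of $x/2<\abs{\hat\theta-\theta}_*\le x$ by $C/(\sqrt nx)$ for $x\le1$. Summing over dyadic $x$ gives $\abs{\hat\theta-\theta}_*=O_{\PP_\theta}(n^{-1/2})$. Finally, $n^{-1/2}/(k_0\eps)=v^{par}$.
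\end{proof}

\appendix

\section{Notation}\label{AppNot}

The relation $x\lesssim y$ means $x\le Cy$, and $x\sim y$ means $x\lesssim y\lesssim x$. Constants may depend on $d,\alpha,R,T,\eps$ and on fixed auxiliary exponents, but not on $\nu$, $h$ or the velocity. A dyadic number is an integer power of two. On $\T^d$, $\abs{x-y}$ is the periodic distance. The norm $\norm\cdot_{C^\alpha}$ is the supremum norm plus the H\"older seminorm in $(t,x)$ jointly. Unmarked norms are $L^2$ norms or operator norms, and $\norm f_{\dot H^\gamma}^2=\sum_k\abs k^{2\gamma}\abs{\hat f(k)}^2$. Hilbert--Schmidt operators are identified with their kernels, and functions of $k\in\Z^d$ with Fourier multipliers. $\KL$ is the Kullback--Leibler divergence. The total variation distance takes values in $[0,1]$.

\section{Further proofs}\label{AppProofs}

\subsection{Proofs for Section \ref{SecFlow}}\label{SecProofFlow}

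Fix $\lambda>0$ so small that $2\gamma:=1-\alpha-3\lambda>0$. It is chosen at the end. Put $\Psi(k)=\abs k^{-\lambda}$ for $k\ne0$ and $\Psi(0)=0$. For a random $q\in\Z^d\setminus\{0\}$ consider the volume-preserving shear
\begin{equation}\label{EqShear}
\phi(z)=z+\frac a{2\pi\abs q}\,{\bf e}\sin(2\pi q\cdot z+\varphi),
\end{equation}
where, given $q$, the unit vector ${\bf e}\perp q$ and the phase $\varphi$ are independent and uniform. Expand $e^{ib\sin x}=\sum_n\mathcal J_n(b)e^{inx}$ and average over $\varphi$. For any bounded multiplier $\psi$ this gives
\begin{equation}\label{EqMarkov}
\E\scapro{\psi(g\circ\phi)}{g\circ\phi}=\sum_k\abs{\hat g(k)}^2\,\E\psi(k+\mathsf nq),
\end{equation}
where, given $q$ and ${\bf e}$, the integer $\mathsf n$ has the symmetric law $(\mathcal J_n(b)^2)_n$ with $b=a\,k\cdot{\bf e}/\abs q$. Parseval's identity for the derivatives of $e^{ib\sin x}$ yields
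\begin{equation}\label{EqMom}
\sum_nn^2\mathcal J_n(b)^2=b^2/2,\qquad\sum_n(n^4-n^2)\mathcal J_n(b)^2=3b^4/8 .
\end{equation}

\begin{lemma}\label{LemKick}
There are a random vector $q_0\in\Z^d\setminus\{0\}$ of constant length and $c>0$ such that, for $q=2^mq_0$, all $m\ge0$, $k\in\Z^d$ and all small $a$,
\[
\E\Psi(k+\mathsf nq)\le\Psi(k)\big(1-ca^2(1\wedge4^{-m}\abs k^2)\big),\qquad\PP(\mathsf n\ne0)\le a^24^{-m}\abs k^2 .
\]
\end{lemma}

\begin{proof}
The second bound follows from \eqref{EqMom}. For the first, let $k\ne0$ and condition on $q$. Let $k_\perp$ be the distance from $k$ to $\R q$. If $k_\perp=0$, then $\mathsf n=0$. Otherwise put $\psi(n)=\Psi(k+nq)+\Psi(k-nq)-2\Psi(k)$. We claim
\[
\abs{\psi(n)-n^2\psi(1)}\lesssim(n^4-n^2)\,k_\perp^{-\lambda}\,(1\wedge\abs q/\abs k)^4 .
\]
For $\abs n\le1$ both sides vanish. For $\abs{nq}\le\abs k/2$ the claim is Taylor's formula. In the remaining case use $\abs{\psi(n)}\le4k_\perp^{-\lambda}$ and $\abs{\psi(1)}\lesssim k_\perp^{-\lambda}(1\wedge\abs q/\abs k)^2$. Since $\abs b\le ak_\perp/\abs q$ and $\E[(k\cdot{\bf e})^2|q]=k_\perp^2/(d-1)$, \eqref{EqMom} gives
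\begin{equation}\label{EqDrift}
\E[\Psi(k+\mathsf nq)|q]-\Psi(k)=\Psi(k)\Big(1\wedge\frac{\abs k^2}{\abs q^2}\Big)\Big(\frac{a^2}{4(d-1)}H\Big(\frac{\abs q}{\abs k},\frac k{\abs k},\frac q{\abs q}\Big)+O(a^4)\Big),
\end{equation}
where
\[
H(y,x,\omega)=\big(1-(x\cdot\omega)^2\big)\frac{\abs{x+y\omega}^{-\lambda}+\abs{x-y\omega}^{-\lambda}-2}{1\wedge y^2}.
\]
As $\abs{x\pm y\omega}^2\ge1-(x\cdot\omega)^2$, the function $H$ extends continuously to the compact set $[0,\infty]\times S^{d-1}\times S^{d-1}$, and \eqref{EqDrift} also holds for $k_\perp=0$.

Average $H$ over the uniform law of $\omega$. Up to normalisation, the weight $1-(x\cdot\omega)^2$ turns the law of the angle between $x$ and $\omega$ into that of the polar angle on $S^{d+1}$. For $0<y<\infty$ the average is thus a positive multiple of a spherical mean of $\abs\cdot^{-\lambda}$ in $\R^{d+2}$ minus the value at the centre. This is negative, because $\abs\cdot^{-\lambda}$ is strictly superharmonic there. At $y=0$ the average is a positive multiple of $\lambda(\lambda-d)<0$, and at $y=\infty$ it is clearly negative. So it is bounded above by a negative constant.

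By equicontinuity, the same is true for every law of $\omega$ that is weakly close enough to the uniform one. Rational points are dense in $S^{d-1}$, so we can take a law on finitely many of them. Let $q_0$ be $\omega$ multiplied by a common denominator. Then \eqref{EqDrift} gives the claim for small $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFlow}]
\emph{Step 1: the field.} Put $\tau_m=2^{-\lceil(1-\alpha)m\rceil}$ and $a_m=a2^{-\lambda m}$. For $m,j\ge0$ take independent shears $\phi^{m,j}$ of the form \eqref{EqShear}, with amplitude $a_m$ and wave vector distributed as $2^mq_0$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to one near $0$ and to zero near $1$. On the \emph{block} $j\tau_m\le t<(j+1)\tau_m$ put
\[
\phi_t^m(z)=z+\chi(t/\tau_m-j)\big(\phi^{m,j}(z)-z\big),
\]
and let $\phi^m_t$ be the identity for $t<0$. With $F_t^m=\phi_t^0\circ\dots\circ\phi_t^{m-1}$ define
\[
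u^M=\sum_{m\le M}\big(\nabla F_t^m\,\partial_t\phi_t^m\big)\circ(F_t^m)^{-1},
\]
where time derivatives are taken inside the blocks. The $m$-th term vanishes near the multiples of $\tau_m$, which include all jump times of $F^m$. It is therefore smooth. It is divergence-free, being the image of a shear field under a volume-preserving map.

As $\sum a_m\lesssim a$, the maps $F_t^m$ have bi-Lipschitz constant at most $2$ for small $a$. The chain rule gives $\abs{\partial_tF^m}\lesssim1$ and $\abs{\nabla_{t,z}\nabla F^m}\lesssim2^m$ between jumps. The $m$-th term thus has size $O(a_m2^{-\alpha m})$ and space-time Lipschitz constant $O(a_m2^{(1-\alpha)m})$. Its $C^\alpha$ norm is $O(a_m)$, and $\norm{u^M}_{C^\alpha}\le R_0$ for small $a$.

\emph{Step 2: regularisation.} Let $\mathcal F_t$ be generated by the shears with $j\tau_m<t$ and by the additional variables. We claim that solutions of \eqref{EqA} with $\mathcal F_s$-measurable $f_s\in L^2$ satisfy
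\begin{equation}\label{EqReg}
\E\Big[\int_s^\infty\norm{f_t}_{\dot H^\gamma}^2dt\,\Big|\,\mathcal F_s\Big]\lesssim\norm{f_s}^2 .
\end{equation}
In this step all expectations are conditional on $\mathcal F_s$. We may assume $M<\infty$. Indeed, $u^M\to u^\infty$ uniformly, so the solutions converge in $L^2$ by the energy estimate, and Fatou's lemma applies.

Put $g_t=f_t\circ F_t^{M+1}$. Between its jumps, $F^{M+1}$ is a flow of $u^M$. There $\partial_tg=\nu\nabla\cdot(\tilde A\nabla g)$, where $\tilde A$ is symmetric with eigenvalues in $[1/16,16]$. For every multiplier $0\le\psi\le1$ this gives
\begin{equation}\label{EqDiff}
\tfrac d{dt}\scapro{\psi g}g\le32\nu\norm{\nabla g}^2\le-256\tfrac d{dt}\norm g^2 .
\end{equation}
At a jump time, $g$ is composed with the shears $\phi^{m,j}$ whose blocks start at that time, in order of increasing $m$. This is because the blocks are nested and each $\phi^m_t$ is the identity at the end of its block. Let $g_{m,j}$ be the function to which $\phi^{m,j}$ is applied. It is independent of $\phi^{m,j}$, so \eqref{EqMarkov} is available.

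Put $\Psi_m(k)=(2^{-m}\abs k)^{2}\wedge(2^{-m}\abs k)^{-\lambda}$, with $\Psi_m(0)=0$, and $\pi_m=a_m^22^{-\lambda m}$. The non-negative quantity $\scapro{(\Psi+256)g}g$ does not increase between jumps, by \eqref{EqDiff}. By Lemma \ref{LemKick}, the shear $\phi^{m,j}$ lowers its mean by at least $c\pi_m\E\scapro{\Psi_mg_{m,j}}{g_{m,j}}$. Hence
\begin{equation}\label{EqSum}
\sum_{m\le M}\ \sum_{j:\,j\tau_m\ge s}\pi_m\E\scapro{\Psi_mg_{m,j}}{g_{m,j}}\lesssim\norm{f_s}^2 .
\end{equation}

Next we pass from the start of a block to all times in it. For a shear of level $i\ge m$ we have
\[
\E\Psi_m(k+\mathsf nq)\le(1+4^{m-i})\Psi_m(k).
\]
For $\abs k\ge2^m$ this follows from the first bound of Lemma \ref{LemKick}, since $\Psi_m\le2^{\lambda m}\Psi$ with equality at $k$. For $\abs k<2^m$ it follows from the second bound and $\Psi_m\le1$. From $g_{m,j}$ to the end of its block, no shears of level $i<m$ and at most $2^{i-m}$ shears of level $i\ge m$ are applied. The product of the factors is therefore bounded. With \eqref{EqDiff} we obtain, for all $t$ in the block,
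\[
\E\scapro{\Psi_mg_t}{g_t}\lesssim\E\scapro{\Psi_mg_{m,j}}{g_{m,j}}+\E\big[\norm{f_{j\tau_m}}^2-\norm{f_{(j+1)\tau_m}}^2\big].
\]
On a block that starts before $s$ we use the trivial bound $\norm{f_s}^2$. Sum over the blocks and use \eqref{EqSum} and $\sum\pi_m<\infty$:
\[
\E\int_s^\infty\sum_{m\le M}\frac{\pi_m}{\tau_m}\scapro{\Psi_mg_t}{g_t}\,dt\lesssim\norm{f_s}^2 .
\]
Since $\pi_m/\tau_m\sim2^{2\gamma m}$, this controls the part $\abs k\le2^M$ of $\norm{g_t}_{\dot H^\gamma}^2$. For $\abs k>2^M\ge1/\nu$ we have $\abs k^{2\gamma}\le\nu\abs k^2$, and the energy identity controls the rest. Finally, the Gagliardo formula shows $\norm{f_t}_{\dot H^\gamma}\sim\norm{g_t}_{\dot H^\gamma}$. This proves \eqref{EqReg}.

\emph{Step 3: decay from a point mass.} Let $f_t=p(t,\cdot\,;s,z)$ for $t>s$. Then $\norm{f_t}$ is non-increasing and $\abs{\hat f_t}\le1$. Splitting frequencies gives Nash's inequality $\norm{f_t}^2_{\dot H^\gamma}\gtrsim\norm{f_t}^{2+4\gamma/d}$ whenever $\norm{f_t}^2\ge b_0$, for a constant $b_0$.

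Let $b\ge b_0$ and $t_b=Cb^{-2\gamma/d}$ with $C$ large. By \eqref{EqReg} and Markov's inequality,
\[
\PP\big(\norm{f_{t+t_b}}^2>b\,\big|\,\mathcal F_t\big)\le1/2\qquad\text{on }\{\norm{f_t}^2\le2b\}.
\]
Apply this along the grid $s+t_b\N$. The time during which $\norm{f_t}^2\in(b,2b]$, divided by $t_b$, then has geometric tails. Summing over $b,2b,4b,\dots$, the time during which $\norm{f_t}^2>b$ has $L^n(\PP)$ norm at most $C_nb^{-2\gamma/d}$ for every $n$. Thus $\PP(\norm{f_{s+\sigma}}^2>b)\le C_n^n(\sigma b^{2\gamma/d})^{-n}$. Consequently all moments of $\sigma^{d/(4\gamma)}\norm{f_{s+\sigma}}$ are bounded, uniformly in $s$, $z$ and $\sigma\le T$.

\emph{Step 4: the uniform bound.} Let $n\ge4$ and $1/n+1/n'=1$. By H\"older's inequality,
\[
\norm{P_{t,s}}_{L^{n'}\to L^2}^n\le\int\norm{p(t,\cdot\,;s,z)}^n\,dz .
\]
Let $Z^n$ be the sum of $(t-s)^{2+nd/(4\gamma)}\norm{P_{t,s}}^n_{L^{n'}\to L^2}$ over all dyadic subintervals $[s,t]$ of $[0,T]$. By Step 3, $\E Z^n\lesssim1$. Every interval contains a dyadic one of at least a quarter of its length. By contractivity,
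\[
\norm{P_{s+\sigma,s}}_{L^{n'}\to L^2}\lesssim Z\sigma^{-d/(4\gamma)-2/n}\qquad\text{for all }0\le s<s+\sigma\le T.
\]
We conclude with the extrapolation argument of \citet{Coulhon}. Divide an interval into three equal parts and map $L^1\to L^{n'}\to L^2\to L^\infty$. Interpolation for the first and the last map gives
\[
N(\sigma)\lesssim Z\sigma^{-d/(4\gamma)-2/n}N(\sigma/3)^{1/2+1/n}.
\]
We iterate this inequality. The remainder factor tends to one, because \eqref{EqNash} also holds for \eqref{EqA} and $N\ge1$. Hence $N(\sigma)\lesssim(Z\sigma^{-d/(4\gamma)-2/n})^{2n/(n-2)}$. As $\lambda\to0$ and $n\to\infty$, the exponent of $1/\sigma$ tends to $d/(1-\alpha)$. Since $2n/(n-2)\le n$, the theorem follows.
\end{proof}

\subsection{Proofs for Section \ref{SecLower}}\label{SecProofPrior}

\begin{proof}[Proof of Lemma \ref{LemPrior}]
Let $\ell_i$ now denote the width of the layer $J^i$. Put $a_0=a$ and $a_i=a\ell_i^\eta$ for $i\ge1$. There are $O(\log(1/\ell))$ layers of width $\ell$. Therefore
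\begin{equation}\label{EqStrength}
\sum_{i\ge0}a_i^\alpha\lesssim a^\alpha,\qquad\sum_{i\ge1}a_i^\alpha\to0\quad\text{as }h\to0 .
\end{equation}
On a tube of $J^i$, with $\ell=\ell_i$, write $J^i_t(y)-y=\ell\,G(b(t)/\ell,(y-z(t))/\ell)$. Here $G(v,y)=\Xi(v,y)-y$ is smooth, compactly supported in $y$ and zero for $v=0$. Since $\ell\le\delta\le\ell^{1-\alpha}$,
\[
\abs b\lesssim D\le a_i\ell,\qquad\abs{\dot b}\lesssim a_i\ell^\alpha,\qquad\abs{\ddot b}\lesssim a_i\ell^{\alpha-1},\qquad\abs{\dot z}\le1 .
\]
So $J_t^i(y)-y$ has size $O(D)$ and space-time Lipschitz constant $O(a_i)$. Together with \eqref{EqStrength} this proves (a).

For (b), let $\theta^i$ be the field obtained from $u$ with $J^i\circ\dots\circ J^I$ in place of $\Gamma$. Thus $\theta^{I+1}=u$, $\theta^0=\theta$ and
\[
\theta^i=(\theta^{i+1}+v^i)\circ(J^i_t)^{-1},\qquad v^i=\nabla_vG\,\dot b+\nabla_yG\,(\theta^{i+1}-\dot z)\quad\text{on each tube},
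\]
with $v^i=0$ elsewhere. We argue by downward induction under the hypotheses $\norm{\theta^{i+1}}_{C^\alpha}\le1$ and $\norm{\theta^{i+1}-u}_\infty\le\ell_i^\alpha$.

The first term of $v^i$ has size $O(a_i\ell^\alpha)$ and Lipschitz constant $O(a_i\ell^{\alpha-1})$. In the second term, $\nabla_yG$ has size $O(a_i)$ and Lipschitz constant $O(a_i/\ell)$. Because $\dot z(t)=u(t,z(t))$, the factor $\theta^{i+1}-\dot z$ has size $O(\ell^\alpha)$ on the tube and bounded $C^\alpha$ norm. Distinguishing distances above and below $\ell$, and using that the tubes are disjoint, we find $\norm{v^i}_\infty\lesssim a_i\ell^\alpha$ and $\norm{v^i}_{C^\alpha}\lesssim a_i$. The map $(t,x)\mapsto(t,(J^i_t)^{-1}x)$ has Lipschitz constant $1+O(a_i)$. Hence
\[
\norm{\theta^i}_{C^\alpha}\le\norm{\theta^{i+1}}_{C^\alpha}+Ca_i,\qquad\norm{\theta^i-\theta^{i+1}}_\infty\le C(a_i\ell_i)^\alpha .
\]
By \eqref{EqStrength} the induction closes for small $a$, and $\norm\theta_{C^\alpha}\le R\wedge1$. We also get $\norm{\theta^1-u}_\infty=o(h^\alpha)$. On a core of the signal layer, $\theta(t,x)=\theta^1(t,x-b(t))+ah^\alpha\omega_1$ with $\abs b\lesssim h^{1+\alpha}$. This proves (b).

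If $f$ solves the equation with velocity $\theta$, then $f_t\circ\Gamma_t$ solves \eqref{EqA} with $A=(\nabla\Gamma_t)^{-1}(\nabla\Gamma_t)^{-\top}$. By (a), $A$ has eigenvalues in $[1/4,4]$. The map $\Gamma_t$ depends on $u$ only up to time $t$. It preserves volume, so both equations have the same function $N$. Theorem \ref{ThmFlow} and Markov's inequality give (c).
\end{proof}

\section{Auxiliary results}\label{AppAux}

The first lemma is the well-known upper bound in Richardson's law, compare \citet[Proposition 1.9]{HR}.

\begin{lemma}\label{LemDisp}
Let $\norm\theta_{C^\alpha}\le R$, and let $x,y$ be continuous paths on an interval of length $\sigma$. Suppose that $x(t)-\int^t\theta(r,x(r))\,dr$ and $y(t)-\int^t\theta(r,y(r))\,dr$ oscillate by at most $b$. Then
\[
\sup\abs{x-y}\lesssim\inf\abs{x-y}+b+\sigma^{1/(1-\alpha)}.
\]
\end{lemma}

\begin{proof}
The supremum $D$ satisfies $D\le\inf\abs{x-y}+2b+R\sigma D^\alpha$. Apply Young's inequality.
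\end{proof}

\begin{lemma}\label{LemGauss}
Let $Y\sim\mathcal N_{cyl}(0,Q)$ with $Q=\eps^2\Id+C$, where $C$ is positive and Hilbert--Schmidt. For a Hilbert--Schmidt operator $K$ and an orthonormal basis $(e_i)$, the limit
\[
Y[K]:=\lim_{n\to\infty}\sum_{i,j\le n}\scapro{Ke_j}{e_i}\big(Y(e_i)Y(e_j)-\eps^2{\bf 1}(i=j)\big)
\]
exists in mean square and has mean $\scapro KC_{HS}$. With a numerical constant $c>0$,
\[
\PP\big(\abs{Y[K]-\scapro KC_{HS}}>x\norm Q\norm K_{HS}\big)\le3e^{-cx},\qquad x>0.
\]
If $C,C'$ are two such operators of norm at most $T^2$, the divergence between the two laws is $O(\norm{C-C'}_{HS}^2)$.
\end{lemma}

\begin{proof}
In finite dimensions the centred form is distributed as $\sum_i\mu_i(Z_i^2-1)$, with independent standard normal $Z_i$ and $\sum\mu_i^2\le\norm Q^2\norm K_{HS}^2$. This gives the convergence and, through the moment generating function, the tail bound. The divergence equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $Q'^{-1/2}QQ'^{-1/2}$. They lie in a fixed compact subset of $(0,\infty)$, and $\sum(\lambda_i-1)^2\le\eps^{-4}\norm{C-C'}_{HS}^2$.
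\end{proof}

All laws in Lemma \ref{LemGauss} are equivalent to $\PP_\circ$, so $Y[K]$ is a statistic that does not depend on $C$.

\begin{lemma}\label{LemExp}
Let $Z=\sum_{k=1}^m\sum_jZ_{k,j}$ be a finite sum with $0\le Z_{k,j}\le v_{k,j}\le v$ for deterministic $v_{k,j}$. Suppose that for each $k$ there is a $\sigma$-field given which the $Z_{k,j}$ are independent with means at most $pv_{k,j}$. If $w\ge0$ and $mwv\le1$, then $\E e^{wZ}\le\exp(2wp\sum_{k,j}v_{k,j})$.
\end{lemma}

\begin{proof}
Apply H\"older's inequality over $k$, and use $e^x\le1+2x$ for $x\in[0,1]$.
\end{proof}

\end{document}
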